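# Generalized Gaussian Mechanism on Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Sanitized statistics often have to satisfy public constraints, and a direct way to enforce them is to condition the noisy output on the feasible set. The privacy cost of such truncation is understood for Laplace and Gaussian noise. We ask what it is for the rest of the generalized Gaussian (GG) family. For every order $p>1$, we give a scale at which the GG mechanism, truncated to any $m$-dimensional convex set containing the possible query results, satisfies $(\epsilon,\delta)$-probabilistic differential privacy under $l_p$ global sensitivity. We prove that this scale is optimal up to a factor $1+o(1)$ as $\delta\to0$, uniformly in $m$. For $1<p<2$ it is bounded in $m$, and asymptotically exceeds the scale of the scalar mechanism by at most an explicit sharp factor, equal to $(2+\sqrt2)^{1/3}$ at $p=3/2$. For $p>2$ it grows like $m^{1/2-1/p}$, again with a sharp constant. For every $p\ne2$, worst-case truncation is asymptotically free exactly when $m=o(\log(1/\delta))$.

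## 1 Introduction

Counts are nonnegative, cells add up to their margins, and covariance matrices are positive semidefinite. Results released under differential privacy (DP) are often expected to respect such constraints. Liu [1] introduced the generalized Gaussian (GG) mechanism, which pairs noise of order $p$ with the $l_p$ global sensitivity (GS), and considered its truncation to a box. That work obtains pure DP at a scale that grows with the sides of the box. It also remarks that discarding out-of-bounds draws preserves probabilistic DP. However, redrawing until the output is feasible uses the true result again, so it is not post-processing. For Laplace noise it can increase the privacy loss [2].

The cost of truncation is under control at two orders. For $p=1$, doubling the scale suffices on every set [3, 4]. For $p=2$, the comparison theorem of Gopi, Lee and Liu [5], extended in [6], shows that truncation to a convex set costs nothing in approximate DP. The first argument needs a bounded privacy loss, and the second needs a strongly convex potential. The other orders have neither.

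Later analyses of those orders concern the untruncated mechanism. Ganesh and Zhao [7] treat counting queries. Vinterbo [8] gives the exact scalar calibration, but has withdrawn a reduction of the multivariate case to it. Rinberg et al. [9] state such a reduction for $p\le2$, which we do not use. Zhang, Ould Haye and Zhao [10] calibrate by Monte Carlo, starting from a closed-form scale that grows like $r^{1-1/p}$ in the number $r$ of coordinates.

In this paper, we ask how much noise makes the GG mechanism private on every convex set of a given dimension. We answer with one function $\Psi_p$ of the dimension and $\log(1/\delta)$. It gives a valid scale for all privacy parameters, and this scale is asymptotically optimal. The diameter of the set and the number of released coordinates play no role.

Section 2 defines $\Psi_p$ and states the main theorems. Section 3 derives closed forms, Section 4 gives two examples with count data, and Section 5 discusses what remains open. The longer proofs are in the Appendix.

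## 2 Truncated Generalized Gaussian Mechanism

### 2.1 truncation to a convex set

Throughout, $p>1$ is real and $q=p/(p-1)$. Let $K\subseteq\mathbb R^r$ be a public closed convex set, possibly unbounded, whose affine hull has dimension $m\ge1$. The query takes its values in $K$. Its results $s,s'$ on any two neighboring data sets satisfy $\|s-s'\|_p\le\Delta_p$.

**Definition 1.** The GG mechanism of order $p$ and scale $b$ truncated to $K$ draws $s^*$ from the distribution $P_s$ with density
$$f_s(w)=A(s)^{-1}\exp\{-\|w-s\|_p^p/b^p\},\qquad w\in K,$$
with respect to Lebesgue measure on the affine hull of $K$. Here $A(s)$ is the normalizing constant.

The mechanism satisfies $(\epsilon,\delta)$-probabilistic DP (pDP) if $P_s(|\log(f_s/f_{s'})|>\epsilon)\le\delta$ for all neighboring results. It satisfies $(\epsilon,\delta)$-approximate DP (aDP) if $P_s(S)\le e^\epsilon P_{s'}(S)+\delta$ for all neighboring results and all events $S$. The first notion implies the second. We prove sufficiency for pDP and necessity for aDP, so both results apply to both notions.

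### 2.2 the scale function

Write $V(x)=\|x\|_p^p$. For real $m>0$, put
$$G(x,y)=\|\nabla V(y)-\nabla V(x)\|_q,$$
$$J_m(x,y)=V(y)-V(x)-m\log\Big(1+\frac{\langle\nabla V(x),y-x\rangle}{m}\Big),$$
with $J_m=+\infty$ when the argument of the logarithm is not positive.

**Definition 2.** For $\ell\ge0$, a pair $x,y\in\mathbb R^4$ is *$(m,\ell)$-feasible* if $pV(x)\le m$ and $J_m(x,y)\le\ell$. The scale function $\Psi_p(m,\ell)$ is the supremum of $G(x,y)$ over such pairs.

Informally, truncation can move the typical noise from $0$ to a point $x$, and $y$ is a deviation from $x$ that occurs with probability about $e^{-\ell}$. The optimization has eight variables, whatever $m$ is.

The quantity $m\log(1+t/m)$ is nondecreasing in $m$ and tends to $t$. Hence
$$J_m(x,y)\ \downarrow\ D(y,x):=V(y)-V(x)-\langle\nabla V(x),y-x\rangle\ge0\qquad\text{as }m\uparrow\infty. \tag{1}$$
It follows that $\Psi_p$ is nondecreasing in both arguments. Multiplying $x$ and $y$ by $t^{1/p}$ gives
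$$\Psi_p(tm,t\ell)=t^{1/q}\,\Psi_p(m,\ell). \tag{2}$$

### 2.3 a scale that gives $(\epsilon,\delta)$-pDP

The main tool bounds how fast the probability of an event can change with the true result. Its proof is in Appendix A.

**Lemma 3.** Let $b=1$ and $s\in K$. If $P_s(S)=e^{-\ell}>0$, then
$$\|\nabla_s\log P_s(S)\|_q\le\Psi_p(m,\ell).$$

This is a shift inequality in the spirit of Bobkov [11], except that the domain stays fixed while the noise moves.

**Theorem 4.** Let $\epsilon>0$ and $0<\delta<1$. The GG mechanism truncated to $K$ satisfies $(\epsilon,\delta)$-pDP if
$$b\ge\epsilon^{-1}\Delta_p\,\Psi_p\big(m,\ \log(2/\delta)+\epsilon\big).$$

*Proof.* Suppose $P_s(S)\ge\delta/2$, and put $\lambda(t)=-\log P_{s+t(s'-s)}(S)$ for $0\le t\le1$. The segment from $s$ to $s'$ lies in $K$. After rescaling, Lemma 3 gives
$$|\lambda'(t)|\le b^{-1}\Delta_p\Psi_p(m,\lambda(t)).$$
The right side is at most $\epsilon$ as long as $\lambda(t)\le\lambda(0)+\epsilon$. So $\lambda$ cannot reach $\lambda(0)+\epsilon$ before $t=1$, and $P_s(S)\le e^\epsilon P_{s'}(S)$.

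The event $\{f_s>e^\epsilon f_{s'}\}$ violates this inequality unless it is null, so its $P_s$-probability is below $\delta/2$. Exchanging $s$ and $s'$, the event $S'=\{f_{s'}>e^\epsilon f_s\}$ has $P_s(S')\le P_{s'}(S')<\delta/2$. ∎

### 2.4 optimality of the scale

**Theorem 5.** Fix $p>1$, $\epsilon>0$ and $\eta>0$. There is $\delta_0>0$ such that the following holds for all $\delta<\delta_0$, all integers $m\ge1$ and all $\Delta_p>0$. If
$$b\le(1+\eta)^{-1}\epsilon^{-1}\Delta_p\,\Psi_p\big(m,\log(1/\delta)\big),$$
then there are an $m$-dimensional closed convex set $K\subseteq\mathbb R^m$, points $s,s'\in K$ with $\|s-s'\|_p\le\Delta_p$, and an event $S$ with
$$P_s(S)>e^\epsilon P_{s'}(S)+\delta.$$
The points $s$ and $s'$ differ in at most four coordinates.

The proof is in Appendix C. Let $b^*$ be the infimum of the scales that give $(\epsilon,\delta)$-pDP, or $(\epsilon,\delta)$-aDP, for all $m$-dimensional $K$ and all $K$-valued queries of GS at most $\Delta_p$. Write $L=\log(1/\delta)$. Monotonicity and Eqn (2) give $\Psi_p(m,L+c)\le(1+c/L)^{1/q}\Psi_p(m,L)$ for $c\ge0$. Theorems 4 and 5 therefore yield
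$$b^*=(1+o(1))\,\epsilon^{-1}\Delta_p\,\Psi_p(m,L)\qquad\text{as }\delta\to0,\text{ uniformly in }m. \tag{3}$$

## 3 Closed-Form Bounds on the Scale

For $1<p<2$, let $z_p$ be the unique positive root of $z^{q-1}=(q-1)z+q-2$, and define
$$\kappa_p=(1+z_p)^{2/p-1}.$$
For example, $\kappa_{3/2}=(2+\sqrt2)^{1/3}\approx1.506$ and $\kappa_{4/3}=\sqrt3$. The limits of $\kappa_p$ are $2$ as $p\downarrow1$ and $1$ as $p\uparrow2$, which are the known factors for Laplace and Gaussian noise.

**Lemma 6.** Let $m,\ell>0$.

a) $\Psi_p(m,\ell)\ge p\ell^{1/q}$, with equality if and only if $p=2$. The ratio of the two sides tends to $1$ as $m/\ell\to0$.

b) For $1<p<2$, $\Psi_p(m,\ell)\le\kappa_p\,p\,\ell^{1/q}$.

c) For $p\ge2$, $\Psi_p(m,\ell)\le\sqrt{2p(p-1)\ell}\,\big(\sqrt{m/p}+\sqrt\ell\big)^{1-2/p}$.

In b) and c), the ratio of the two sides tends to $1$ as $m/\ell\to\infty$.

The proof is in Appendix B. Combined with Theorem 4, the lemma gives scales that need no optimization.

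**Corollary 7.** Put $\ell=\log(2/\delta)+\epsilon$. The GG mechanism truncated to $K$ satisfies $(\epsilon,\delta)$-pDP if
$$b\ge\frac{\Delta_p}{\epsilon}\times\begin{cases}\kappa_p\,p\,\ell^{1-1/p},&1<p<2,\\[2pt] \sqrt{2p(p-1)\ell}\,\big(\sqrt{m/p}+\sqrt\ell\big)^{1-2/p},&p\ge2.\end{cases}$$

The choice $K=\mathbb R^r$ is allowed. There, Corollary 7 replaces the factor $r^{1-1/p}$ in the closed form of [10] by a constant for $p\le2$ and by $r^{1/2-1/p}$ for $p>2$. For $r$ counting queries, with $\Delta_p=r^{1/p}$ and $\ell=O(r/p)$, it recovers the order $\sqrt{pr\ell}/\epsilon$ of [7] and shows that this order survives every convex constraint.

To isolate the cost of truncation, put $b_0=\epsilon^{-1}\Delta_p\,pL^{1/q}$. To first order, this is the scale of the untruncated scalar mechanism, by Theorem 4 and Case 1 of Appendix C. The scale $(1+o(1))b_0$ also protects the pairs in Theorem 5 when nothing is truncated, since only four coordinates then matter. Any excess of $b^*$ over $b_0$ for those pairs is therefore caused by truncation.

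**Corollary 8.** Fix $\epsilon$ and $p\ne2$, let $\delta\to0$, and let $m$ depend on $\delta$ in any way.

a) $b^*/b_0\to1$ if and only if $m/L\to0$.

b) If $m/L\to\infty$ and $1<p<2$, then $b^*/b_0\to\kappa_p$.

c) If $m/L\to\infty$ and $p>2$, then $b^*/b_0\sim\sqrt{2/q}\,\big(m/(pL)\big)^{1/2-1/p}$.

*Proof.* By Eqns (2) and (3), $b^*/b_0\sim\Psi_p(m/L,1)/p$. Apply Lemma 6 and the monotonicity of $\Psi_p$. ∎

## 4 Examples

In both examples, neighboring data sets differ by the addition or removal of one record.

First, truncate a histogram to a box. The sanitized cells are independent, and only one of them changes its distribution between neighbors, so Theorem 4 applies with $m=1$. Truncation is asymptotically free for every $p>1$. In this setting the remark in [1] is correct to first order.

Next, release $m$ cell counts together with their total, and require the output to be nonnegative and consistent:
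$$K=\Big\{(w_0,w_1,\dots,w_m):\ w_k\ge0,\ \ w_0=\textstyle\sum_{k=1}^mw_k\Big\}.$$
A record changes two coordinates. Without truncation, one scale therefore gives $(\epsilon,\delta)$-pDP for all $m$. With truncation, no fixed scale gives any protection in the limit when $p>2$.

**Claim 9.** Fix $p>2$, $b>0$ and the number $j$ of records. As $m\to\infty$, the released total satisfies
$$s_0^*-b(m/p)^{1/p}\to j/q\qquad\text{in probability.}$$

The proof is in Appendix D. By rounding, an observer recovers $j$ with probability tending to $1$. The dependence on dimension thus already appears in an ordinary sparse table. For $1<p\le2$, Corollary 7 protects the same table at a scale independent of $m$.

## 5 Discussion

We determined, to first order as $\delta\to0$, the scale that the GG mechanism needs under convex constraints, for every order $p>1$ and every dimension. Among these orders, the $l_p$ GS alone suffices for calibration exactly when $p\le2$. Only at $p=2$ is truncation free in high dimension.

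Theorem 4 and Corollary 7 are not asymptotic. Their optimality is asymptotic and concerns the worst set, so a particular set or a moderate $\delta$ may allow less noise. We have not determined the exact worst-case $\delta$ at a given scale. For $1<p<2$, the asymptotically extremal pairs in Lemma 6 b) use a single coordinate. This raises the question of whether the exact worst case over all dimensions is given by the tilted scalar densities proportional to $\exp(-|w-s|^p+\tau w)$.

# Appendix

We write $\psi(t)=p\,\mathrm{sgn}(t)|t|^{p-1}$, so that $\nabla V(x)=(\psi(x_k))_k$. Note that $\langle\nabla V(x),x\rangle=pV(x)$ and $\|\nabla V(x)\|_q=pV(x)^{1/q}$.

## A Proof of Lemma 3

We use the following result of Erbar, Kuwada and Sturm [12], in the form given in [13, Theorem 3.1]. Let $X,Y$ be random vectors in $\mathbb R^m$ with finite second moments and finite differential entropies $H(X),H(Y)$. Under the optimal coupling for quadratic cost,
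$$e^{H((1-t)X+tY)/m}\ge(1-t)e^{H(X)/m}+te^{H(Y)/m},\qquad0\le t\le1. \tag{A.1}$$
Aishwarya and Rotem [13] apply it to homogeneous potentials on star bodies. We use it to derive Eqn (A.3), a dimensional form of the transport inequality with cost $D$. Such inequalities are developed in [14, 15, 16].

Translate so that $s=0$, and compute entropies in the $m$-dimensional span of $K$. Let $X\sim P_0$ and $Y\sim P_0(\cdot\mid S)$ be optimally coupled. Both have finite entropy and finite moments of all orders. Differentiating under the integral gives
$$\nabla_s\log P_s(S)\big|_{s=0}=\mathbb E[\nabla V(Y)-\nabla V(X)].$$

For a random vector $U$ in $K$ with finite moments, the Kullback–Leibler divergence of its law from $P_0$ is $\mathbb EV(U)-H(U)+\log A(0)$. It is nonnegative, vanishes for $X$, and equals $\ell$ for $Y$. In particular,
$$\mathbb EV(U)-\mathbb EV(X)\ge H(U)-H(X). \tag{A.2}$$

First take $U=(1-t)X$, which lies in $K$ because $0\in K$. Then $((1-t)^p-1)\mathbb EV(X)\ge m\log(1-t)$. Dividing by $t$ and letting $t\downarrow0$ gives $p\,\mathbb EV(X)\le m$.

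Next take $U=(1-t)X+tY$, and put $\rho=e^{(H(Y)-H(X))/m}$. By Eqn (A.1), the right side of Eqn (A.2) is at least $m\log(1-t+t\rho)$. Dividing by $t$ and letting $t\downarrow0$ gives $\mathbb E\langle\nabla V(X),Y-X\rangle\ge m(\rho-1)$. Since $\ell=\mathbb EV(Y)-\mathbb EV(X)-m\log\rho$, we obtain
$$\mathbb EV(Y)-\mathbb EV(X)-m\log\Big(1+\frac{\mathbb E\langle\nabla V(X),Y-X\rangle}{m}\Big)\le\ell. \tag{A.3}$$

It remains to replace $X,Y$ by deterministic vectors. Define $\Theta:\mathbb R^2\to\mathbb R^4$ by
$$\Theta(a,c)=\big(|a|^p,\ |c|^p,\ \psi(a)(c-a),\ |\psi(c)-\psi(a)|^q\big).$$
This map is positively homogeneous of degree $p$, so its range is a cone. By Carathéodory's theorem for cones, the convex hull of the range consists of the sums of four values of $\Theta$. A convex subset of $\mathbb R^4$, closed or not, contains the mean of every integrable random vector with values in it. Hence there are $x,y\in\mathbb R^4$ with
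$$\sum_{k=1}^4\Theta(x_k,y_k)=\mathbb E\sum_{k=1}^r\Theta(X_k,Y_k).$$
The first three components show that $(x,y)$ is $(m,\ell)$-feasible. The fourth component and Jensen's inequality give
$$\|\mathbb E[\nabla V(Y)-\nabla V(X)]\|_q\le G(x,y)\le\Psi_p(m,\ell).\qquad∎$$

## B Proof of Lemma 6

We first show that every $(m,\ell)$-feasible pair satisfies
$$D(y,x)\le\ell,\qquad\max\{V(x),V(y)\}\le M:=\big(\sqrt{m/p}+\sqrt\ell\big)^2. \tag{B.1}$$
By Eqn (1), only the bound on $V(y)$ needs proof. Rescale so that $m=p$. Put $\xi=\|x\|_p\le1$ and $\zeta=\|y\|_p$. We may assume $\zeta\ge1$. By the inequalities of Hölder and Young, the argument of the logarithm in $J_m$ is at most
$$1-\xi^p+\xi^{p-1}\zeta\le\zeta(1-\xi^p+\xi^{p-1})\le\zeta\Big(1+\frac{1-\xi^p}{p}\Big)\le\zeta e^{(1-\xi^p)/p}.$$
Thus $\ell\ge\zeta^p-1-\log\zeta^p\ge(\zeta^{p/2}-1)^2$, which proves Eqn (B.1).

We also need a formula for $D$. With $u=\nabla V(x)/p$ and $v=\nabla V(y)/p$, substitution and Taylor's formula give
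$$\begin{aligned}D(y,x)&=(p-1)\sum_k\Big(|u_k|^q-|v_k|^q-q\,\mathrm{sgn}(v_k)|v_k|^{q-1}(u_k-v_k)\Big)\\&=q\sum_{k:\,u_k\ne v_k}(u_k-v_k)^2\int_0^1(1-t)\,|v_k+t(u_k-v_k)|^{q-2}\,dt.\end{aligned} \tag{B.2}$$

**Part a).** The pair with $x=0$ and $V(y)=\ell$ gives the lower bound. By Eqn (B.1), $G\le p(m/p)^{1/q}+pM^{1/q}$, which gives the limit. Equality at $p=2$ follows from Part c).

For $p\ne2$, rescale so that $\ell=1$ and use a single coordinate. Take $\psi(x)=pa$ and $y=1+ca$, with $c$ strictly between $1$ and $1/(p-1)$. As $a\to0$, we have $V(x)=o(|a|)$ and
$$J_m=1+p(c-1)a+o(|a|),\qquad G/p=1+((p-1)c-1)a+o(|a|).$$
If $a$ is small and has the sign of $p-2$, the pair is feasible and $G>p$.

**Part b).** Here $q>2$. The $k$th term of $D$ in Eqn (B.2) equals $(p-1)|u_k-v_k|^qg(\tau_k)$, where $\tau_k=v_k/(v_k-u_k)$ and
$$g(\tau)=q(q-1)\int_0^1(1-t)|t-\tau|^{q-2}\,dt.$$
The function $g$ decreases for $\tau\le0$ and increases for $\tau\ge1$. On $(0,1)$, with $z=(1-\tau)/\tau$,
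$$g(\tau)=(1-\tau)^q-\tau^q+q\tau^{q-1},\qquad g'(\tau)=q\tau^{q-1}\big[(q-1)z+q-2-z^{q-1}\big].$$
The bracket is concave in $z$, is positive at $z=0$, and tends to $-\infty$. So it has one positive root $z_p$, which gives the minimum of $g$. Using the equation for $z_p$,
$$\min g=\frac{z_p^q-1+q(1+z_p)}{(1+z_p)^q}=(q-1)(1+z_p)^{2-q}=(q-1)\kappa_p^{-q}.$$
Since $(p-1)(q-1)=1$, we get $D\ge\kappa_p^{-q}\|u-v\|_q^q$. That is, $G\le\kappa_p\,p\,D^{1/q}\le\kappa_p\,p\,\ell^{1/q}$.

For the limit, set $\ell=1$ and let $m\to\infty$. For any $c\in(0,1)$, there is a one-coordinate pair with $D=c$ and $G=\kappa_p\,p\,c^{1/q}$. By Eqn (1), it is feasible for all large $m$.

**Part c).** Here $q\le2$. For $w=v+t(u-v)$ with $0\le t\le1$, Eqn (B.1) gives $\|w\|_q^q\le M$. For almost every such $t$, Hölder's inequality gives
$$\|u-v\|_q^2\le\|w\|_q^{2-q}\sum_{k:\,u_k\ne v_k}(u_k-v_k)^2|w_k|^{q-2}.$$
By Eqn (B.2), $D\ge\frac q2M^{2/p-1}\|u-v\|_q^2$. Therefore $G^2\le2p(p-1)\ell M^{1-2/p}$, as claimed.

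For the limit, set $m=2p$ and let $\ell\to0$. Take $x=(1,1,0,0)$ and $y=(1+t,1-t,0,0)$, with $t>0$ chosen so that $J_m=\ell$. Then $\ell\sim p(p-1)t^2$ and $G\sim2^{1/q}p(p-1)t$. So $G^2/\ell\to2p(p-1)\,2^{1-2/p}$, which matches the upper bound. ∎

Parts a) to c) imply the following two-sided estimates, with constants depending only on $p$:
$$\Psi_p(m,\ell)\asymp\ell^{1/q}\quad(p\le2),\qquad\Psi_p(m,\ell)\asymp\sqrt\ell\,(m+\ell)^{1/2-1/p}\quad(p\ge2). \tag{B.3}$$

## C Proof of Theorem 5

For $0<\theta<1$, define
$$\omega(\theta)=\sup_{a\ne c}\frac{|\psi(a+\theta(c-a))-\psi(a)|}{|\psi(c)-\psi(a)|}=\sup_{\tau\in\mathbb R}\frac{\int_0^\theta|\tau+t|^{p-2}\,dt}{\int_0^1|\tau+t|^{p-2}\,dt}.$$
For $|\tau|\ge2$, the ratio is at most $2^{|p-2|}\theta$. For $|\tau|\le2$, the denominator is bounded below and the numerator tends to $0$ uniformly as $\theta\to0$. Thus $\omega(\theta)\to0$, and we can fix $\theta$ with
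$$(1+\eta)\big(1-\theta-2\omega(\theta)\big)\ge1+\eta/2. \tag{C.1}$$

Suppose the theorem fails along a sequence with $L=\log(1/\delta)\to\infty$. Passing to a subsequence, either $m$ is constant or $m\to\infty$. Rescale so that $b=1$, and write $\Psi=\Psi_p(m,L)$. Any shift $d$ with $\|d\|_p=(1+\eta)\epsilon/\Psi$ then has $\|d\|_p\le\Delta_p$, and $\|d\|_p\to0$.

In each case we construct laws $Q_0,Q_1$ and an event $S$ with
$$Q_0(S)/\delta\to\infty,\qquad Q_1(S)\le(1+o(1))\,e^{-(1+\eta/2)\epsilon}\,Q_0(S). \tag{C.2}$$
These imply $Q_0(S)>e^\epsilon Q_1(S)+\delta$ far enough along the sequence, which will give the contradiction.

**Case 1: $m$ is constant.** Take $K=\mathbb R^m$ and $d$ along the positive first axis. Let $Q_0=P_0$, $Q_1=P_{-d}$ and $S=\{w_1\ge T\}$, where $T^p=(1-\theta)L$. Then $Q_0(S)$ is at least a constant times $e^{-(T+1)^p}$. By convexity, $Q_1(S)\le e^{-pT^{p-1}\|d\|_p}Q_0(S)$. By Lemma 6 a) and Eqn (C.1),
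$$pT^{p-1}\|d\|_p\to(1+\eta)(1-\theta)^{1/q}\epsilon\ge(1+\eta/2)\epsilon.$$
This proves Eqn (C.2).

**Case 2: $m\to\infty$.** Since $(1-\theta)^{1/q}>1-\theta$, Eqn (2) provides a $((1-\theta)m,(1-\theta)L)$-feasible pair $(x,y)$ with $(1-\theta)\Psi\le G(x,y)\le\Psi$. Choose $d\in\mathbb R^4$ of the above norm so that
$$\langle d,\nabla V(y)-\nabla V(x)\rangle=\|d\|_p\,G(x,y).$$

*The set.* Put $n=m-4$ and $\rho(w)=1+\langle\nabla V(x),w-x\rangle/n$. For $\sigma>0$, let
$$K_\sigma=\{(w,z)\in\mathbb R^4\times\mathbb R^n:\ \|z\|_\infty\le\sigma\rho(w)\}.$$
This set is closed, convex and $m$-dimensional. For large $m$ it contains $s=(0,0)$ and $s'=(-d,0)$, because both $n\rho(0)$ and $n\rho(-d)$ are at least $\theta m-4-p(m/p)^{1/q}\|d\|_p>0$.

Integrate out $z$, divide by $(2\sigma)^n$, and let $\sigma\to0$. By dominated convergence, the laws of $w$ under $P_s$ and $P_{s'}$ converge in total variation to
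$$Q_0(dw)\propto\rho(w)_+^n\,e^{-V(w)}dw,\qquad Q_1(dw)\propto\rho(w)_+^n\,e^{-V(w+d)}dw.$$
A strict violation of aDP by $Q_0,Q_1$ persists on $K_\sigma$ for small $\sigma$. It therefore suffices to prove Eqn (C.2) for these limits.

The density of $Q_0$ is proportional to $e^{-F}$, where $F(w)=J_n(x,w)$. The function $F$ is convex and nonnegative, and $F(x)=0$. For large $m$ we have $n\ge(1-\theta)m$, so $F(y)\le(1-\theta)L$. Moreover,
$$\frac{dQ_1}{dQ_0}=\frac{e^{-\Lambda}}{\mathbb E_{Q_0}e^{-\Lambda}},\qquad\Lambda(w)=\langle d,\nabla V(w)-\nabla V(x)\rangle+D(w+d,w). \tag{C.3}$$

*The normalizing constant.* Let $B=\{F\le\sqrt L\}$. Convexity gives $F((w+x)/2)\le F(w)/2$, so $\int e^{-F/2}\le16\int e^{-F}$. Hence $Q_0(B^c)\le16e^{-\sqrt L/2}\to0$.

For $w\in B$, the pair $(x,w)$ is $(m,\sqrt L)$-feasible. By Eqn (B.3),
$$G(x,w)\le\Psi_p(m,\sqrt L)=o(\Psi).$$
So the first term of $\Lambda$ tends to $0$ uniformly on $B$.

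The second term does too. If $p\le2$, then $|\psi(a+t)-\psi(a)|\le2p|t|^{p-1}$, and so $D(w+d,w)\le2\|d\|_p^p$. If $p>2$, Taylor's formula, Hölder's inequality and Eqns (B.1) and (B.3) give
$$D(w+d,w)\le\tfrac12p(p-1)\big(\|w\|_p+\|d\|_p\big)^{p-2}\|d\|_p^2=O\big((m+L)^{1-2/p}\Psi^{-2}\big)=O(1/L).$$
We conclude that $\mathbb E_{Q_0}e^{-\Lambda}\ge1-o(1)$.

*The event.* Let $S=(1-\theta)y+\theta B$. Since $F((1-\theta)y+\theta w)\le F(y)+F(w)$, a change of variables gives
$$Q_0(S)\ge\theta^4e^{-(1-\theta)L}Q_0(B).$$
Thus $Q_0(S)/\delta\to\infty$. For $w'=(1-\theta)y+\theta w$ with $w\in B$, the definition of $\omega$, applied in each coordinate, gives
$$G(y,w')\le\omega(\theta)\,G(y,w)\le\omega(\theta)\big(G(x,y)+G(x,w)\big)\le2\omega(\theta)\Psi.$$
Using $D\ge0$ and Eqn (C.1),
$$\Lambda(w')\ge\|d\|_p\big(G(x,y)-G(y,w')\big)\ge(1+\eta/2)\epsilon.$$
Eqn (C.3) now gives the second part of Eqn (C.2). ∎

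## D Proof of Claim 9

Write the true result as $(j,c)$, where the count vector satisfies $\|c\|_p\le j$. Parametrize $K$ by $(T,T\pi)$, with $T\ge0$ and $\pi$ in the probability simplex. Lebesgue measure on $K$ is proportional to $T^{m-1}dT\,d\pi$.

Let $Q$ be the law under which $\pi$ is uniform and, independently, $T$ has density proportional to $T^{m-1}e^{-|T-j|^p/b^p}$. Then $dP_s/dQ$ is proportional to
$$R=\exp\big\{(\|c\|_p^p-\|T\pi-c\|_p^p)/b^p\big\}.$$

Under $Q$, the density of $T$ is log-concave. Its mode $T_0$ solves $T_0(T_0-j)^{p-1}=(m-1)b^p/p$, so
$$T_0=b(m/p)^{1/p}+j/q+o(1).$$
On $[T_0-1,T_0+1]$, the negative log-density has second derivative at least $p(p-1)(T_0-1-j)^{p-2}/b^p$, which tends to infinity. By log-concavity, $T-T_0\to0$ in $Q$-probability.

Each $\pi_k$ has the Beta$(1,m-1)$ distribution, so
$$\mathbb E_Q\|\pi\|_p^p=\frac{m\,\Gamma(p+1)\Gamma(m)}{\Gamma(m+p)}=O(m^{1-p}).$$
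Since $T_0^p=O(m)$ and $p>2$, we get $\|T\pi\|_p\to0$ in $Q$-probability. Thus $R\to1$ in $Q$-probability, while $0\le R\le e^{j^p/b^p}$. The total variation distance between $P_s$ and $Q$ therefore tends to $0$, and the claim follows because $s_0^*=T$. ∎
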